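# EM Learning for Hidden Markov Programs in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kameya and Sato showed that their graphical EM algorithm learns a PRISM program at a cost per iteration linear in its support graphs. For a hidden Markov model (HMM) with $N$ states and $T$ strings of length $L$, this is the Baum-Welch bound $O(N^2LT)$. We give a zero-error randomized learning algorithm with the same guarantee on termination. Up to polylogarithmic factors, an iteration costs one product of an $N\times N$ matrix with an $N\times LT$ matrix, even if the data are a single string. For $L=N$ and $T=1$ the time falls from $N^3$ to $N^{2.372}$. For polynomially long strings, the exponent of $N$ in the time per symbol approaches 1. No sparsity, low rank or rapid mixing is assumed, and a converse reduction shows that the matrix product cannot be avoided in general. We also lower their bound for large probabilistic context-free grammars (PCFGs).

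## 1 Introduction

PRISM is a logic programming language whose programs contain probabilistic switches. Kameya and Sato [14] tabulate the explanations of each observed goal in a *support graph* and learn the switch parameters by an EM procedure, *learn-gEM*, that runs on these graphs. Their Theorem 1 states that the procedure locally maximizes the likelihood. An iteration takes time $O(N^2LT)$ for HMMs and, by their Proposition 1, $O(N^3L^3T)$ for PCFGs.

As usual for EM, what *learn-gEM* certifies on halting is that an update gains less than $\varepsilon$ in log-likelihood. In this paper we obtain that guarantee for HMM programs with iterations that are polynomially cheaper than *reading* the support graphs. If $M(N,n)$ is the cost of a matrix product with dimensions $N,N,n$ and $\Sigma$ is the alphabet, an iteration takes expected time
$$\tilde O\big(M(N,LT)+N|\Sigma|\big).$$
The bound includes the cost of finite-precision arithmetic. To our knowledge, it is the first polynomial improvement on the Baum-Welch iteration [3] for general dense HMMs and a single string.

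Sec. 2 reviews earlier work and Sec. 3 fixes the setting. The algorithm and the main result, Theorem 1, are derived in Sec. 4. Sec. 5 evaluates the bound, proves the converse reduction and treats PCFGs. Sec. 6 concludes.

## 2 Background

### 2.1 Approaches to faster learning

One approach exploits special structure in the transition matrix, as Siddiqi and Moore did [21]. Another exploits repetitions in the string. In this way Lifshits et al. save a logarithmic factor over a fixed alphabet [15].

A third approach is batching. Advancing $T$ strings together costs $L$ matrix products with dimensions $N,N,T$. A single string can be split into pieces by computing their transfer matrices [12], or by relying on the model to forget its distant past [10].

The Boolean relative of the problem, acceptance by a nondeterministic automaton, has its own recent literature [6, 8, 18]. It concerns the existence of a path, whereas learning needs sums of path weights.

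### 2.2 Limitations and problems

None of the three approaches saves a power of $N$ for a general model and one string of polynomial length. Batching across strings gives nothing when $T=1$. A transfer matrix requires propagating $N$ vectors instead of one.

Forgetting can be enforced by a lower bound on the transition probabilities. However, a bound that is always harmless to the likelihood is of order $\varepsilon/(NL)$. A model obeying it can be close to a permutation and remember its initial state throughout the string.

The obstacle is that each of the $L$ matrix-vector products waits for the previous one.

### 2.3 The idea of sweeps

We keep a guess for the whole table and apply the transition matrix to all its columns at once. We call this a *sweep*. Corrections then travel along the string through a sparse random graph with three sampled explanations per table atom. For stochastic matrices, an exact variance identity shows that the error decreases geometrically, at a rate independent of $N$, $L$ and mixing. A divide-and-conquer rescaling reduces HMMs to this case.

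The ingredients have precedents. Repeated Monte Carlo correction of a linear system is due to Halton [11], and our update has the form of the parareal iteration [16]. Summing variances along a Markov chain is familiar in reinforcement learning [2, 22]. Sparse preconditioners for Markov chains were developed by Cohen et al. [9]. Our sampler uses Seidel's method for finding witnesses of a matrix product [20], and the rescaling is a Doob transform.

## 3 HMM programs

### 3.1 The program and its counts

We consider the HMM program of [14, Sec. 3.1] with $N$ states, alphabet $\Sigma$ and string length $L$. An explanation of a string $o_1\ldots o_L$ chooses a state $s_1$ by the switch `init`. For $u=1,\ldots,L$, it then chooses $o_u$ by `out(`$s_u$`)` and $s_{u+1}$ by `tr(`$s_u$`)`. Every state is a possible value of every transition switch.

For parameters $\theta$, let $\iota$ be the initial distribution and $A$ the transition matrix. Let $D_u$ be the diagonal matrix of the probabilities of emitting $o_u$. Define forward and backward vectors by
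$$\alpha_1=\iota,\quad \alpha_{u+1}=A^{\mathsf T}D_u\alpha_u,\qquad w_L=\mathbf 1,\quad w_u=AD_{u+1}w_{u+1}. \tag{1}$$
Put $x_u=D_u\alpha_u$, $y_L=\mathbf 1$ and $y_u=D_{u+1}w_{u+1}$ for $u<L$. The standard forward-backward formulas are
$$P(s_u=i,s_{u+1}=j\mid o)=\frac{x_u(i)A(i,j)y_u(j)}{x_u^{\mathsf T}Ay_u},\qquad P(o)=\prod_{u=1}^L\frac{\mathbf 1^{\mathsf T}D_u\alpha_u}{\mathbf 1^{\mathsf T}\alpha_u}. \tag{2}$$

Each expected count $\eta$ of a switch value is a sum of these posterior probabilities over positions, strings and states. The update of *learn-gEM*, written $\mathrm{EM}(\theta)$, normalizes the counts of each switch. We write $\lambda(\theta)$ for the log-likelihood of the $T$ strings and $\lambda_{\max}$ for its maximum.

**Definition 1.** *A parameter vector $\theta$ is $\varepsilon$-stable if it passes the stopping test of learn-gEM, that is, if $\lambda(\mathrm{EM}(\theta))-\lambda(\theta)<\varepsilon$.*

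### 3.2 Further definitions

We use a random access machine with logarithmic-size words and fair coins. Let $M(N,n)\ge N^2+Nn$ bound the time for multiplying 0/1 matrices over the integers, in both shapes $(N\times N)(N\times n)$ and $(N\times n)(n\times N)$. We abbreviate $M(N,LT)$ to $M$.

Parameters will be multiples of $2^{-b}$. The notation $\tilde O$ hides factors polynomial in $b$, in $\log(NLT|\Sigma|)$ and in the logarithm of the inverse accuracy. A fixed-point number is *short* if it has $\tilde O(1)$ bits. By separating signs and binary digits, matrices of the above shapes with $n=LT$ and short entries can be multiplied exactly in time $\tilde O(M)$.

**Definition 2.** *Let $C$ be an $N\times N$ integer matrix with entries in $[1,2^b]$. A chain over $C$ is a sequence of at most $L$ matrices $W_u=C\,\mathrm{diag}(d_u)$, where each $d_u$ is a nonzero vector of short nonnegative integers. Its table is $\varphi_0=\mathbf 1$, $\varphi_u=W_u\varphi_{u-1}$.*

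We handle $T$ chains over the same $C$ together. A sweep multiplies $C$ by one short vector for each position of each chain, and costs $\tilde O(M)$.

For positive vectors $x,y$, let $x\circ y$ be the entrywise product and put
$$\kappa(x,y)=\frac{\max_i x(i)/y(i)}{\min_i x(i)/y(i)}.$$
This is the exponential of Hilbert's projective distance. It is symmetric, unchanged by rescaling either vector, and satisfies
$$\kappa(x,z)\le\kappa(x,y)\kappa(y,z),\qquad \kappa(z\circ x,z\circ y)=\kappa(x,y).$$
Moreover,
$$\kappa(W_ux,W_uy)\le\kappa(x,y),\qquad \kappa(W_ux,\mathbf 1)\le2^b. \tag{3}$$
The first inequality holds because $W_u$ preserves entrywise inequalities. The second holds because any two entries of $C$ differ by a factor of at most $2^b$.

## 4 Learning HMM programs

We first solve recurrences whose matrices are row-stochastic and have the form
$$P_u(i,j)=\frac{C(i,j)z_u(j)}{(Cz_u)(i)}, \tag{4}$$
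where $z_u\ne0$ is a vector of short nonnegative integers. We then pass to arbitrary chains, and finally to learning.

### 4.1 Sampling explanations

We need one sample from every row of every $P_u$, without writing these matrices down. Expand $C=\sum_k2^kC_k$ and $z_u=\sum_l2^lz_{u,l}$ in binary, and put
$$\Omega_{u,i,k,l}=\{j: C_k(i,j)z_{u,l}(j)=1\}.$$
One matrix product for each pair $(k,l)$ gives the sizes of all these sets. For each $(u,i)$, choose $(k,l)$ with probability proportional to $2^{k+l}|\Omega_{u,i,k,l}|$, and call the chosen set $\Omega$. A uniform element of $\Omega$ has distribution $P_u(i,\cdot)$, since
$$\sum_{k,l}2^{k+l}\,[j\in\Omega_{u,i,k,l}]=C(i,j)z_u(j).$$

To find a uniform element, draw for each $u$ its own sequence of independent random sets $R\subseteq\{1,\ldots,N\}$. Each set includes indices independently with a probability $q$ that cycles through $2^{-1},\ldots,2^{-\lceil\log_2N\rceil-1}$. For all $k,l$, multiply $C_k$ by the vectors
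$$z_{u,l}\circ\mathbf 1_R\qquad\text{and}\qquad z_{u,l}\circ\mathbf 1_R\circ(1,2,\ldots,N),$$
batching over $u$. The first product gives $|\Omega\cap R|$. When this is 1, the second gives the element of the intersection. For each $(u,i)$ we take the first element so obtained. It is uniform, because the law of the sets is invariant under permutations of $\Omega$.

Each cycle contains a $q$ with $1/4<q|\Omega|\le1/2$. For that $q$, the intersection is a singleton with probability
$$|\Omega|\,q(1-q)^{|\Omega|-1}\ge1/8.$$
Hence $O(\log(2NLT))$ cycles suffice in expectation to serve all pairs $(u,i)$. This proves the following.

**Lemma 1.** *Given at most $LT$ matrices of the form (4), we can draw indices $J_u(i)$ with distribution exactly $P_u(i,\cdot)$, for all $u$ and $i$, in expected time $\tilde O(M)$. The maps $J_u$ are independent for different $u$.*

The samples for different rows of the same matrix may be dependent. This will not matter.

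### 4.2 Stochastic recurrences

Suppose $f_0\in[0,1]^N$ is given and we want $f_u=P_uf_{u-1}$ for $1\le u\le k$, where $k\le L$. Start with the guess $g_u=f_0$ for all $u$.

One *round* draws three fresh independent sets of samples by Lemma 1, and defines sparse stochastic matrices by
$$(S_ux)(i)=\tfrac13\big(x(J_u^1(i))+x(J_u^2(i))+x(J_u^3(i))\big).$$
It then replaces $g$ by
$$g'_0=f_0,\qquad g'_u=P_ug_{u-1}+S_u(g'_{u-1}-g_{u-1}). \tag{5}$$
The terms $P_ug_{u-1}$ involve only the old guess, so two sweeps give all their numerators and denominators. The sequential part needs $O(N)$ operations per position.

We first analyze (5) in exact arithmetic, conditionally on $g$. The errors $e=g-f$ and $e'=g'-f$ satisfy $e_0=e'_0=0$ and
$$e'_u=P_ue'_{u-1}+(S_u-P_u)(e'_{u-1}-e_{u-1}). \tag{6}$$
The matrix $S_u$ has mean $P_u$ and is independent of $e'_{u-1}$. By induction, $\mathbb E\,e'_u=0$.

Fix a position $\tau$ and a state $i_*$. Let $\pi_\tau$ be the point mass at $i_*$, and define distributions $\pi_{u-1}=\pi_uP_u$ for $u\le\tau$. Put
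$$\|x\|_u^2=\sum_i\pi_u(i)x(i)^2,\qquad V_u(x)=\sum_i\pi_u(i)\,\mathrm{Var}_{j\sim P_u(i,\cdot)}\,x(j).$$
Then $V_u$ is a nonnegative quadratic form, and
$$V_u(x)=\|x\|_{u-1}^2-\|P_ux\|_u^2.$$

Given the samples at earlier positions, each coordinate of the last term of (6) is a centered average of three independent draws. Therefore
$$\mathbb E\|e'_u\|_u^2=\mathbb E\|e'_{u-1}\|_{u-1}^2-\mathbb E\,V_u(e'_{u-1})+\tfrac13\,\mathbb E\,V_u(e'_{u-1}-e_{u-1}).$$
Since $e'_{u-1}$ has mean zero, the last expectation equals $\mathbb E\,V_u(e'_{u-1})+V_u(e_{u-1})$. Put $\mathcal V(e)=\sum_{u=1}^{\tau}V_u(e_{u-1})$. Summing over $u\le\tau$, the norms telescope and we obtain
$$\boxed{\,3\,\mathbb E\,e'_\tau(i_*)^2+2\,\mathbb E\,\mathcal V(e')=\mathcal V(e).\,} \tag{7}$$

Initially all errors are at most 1 in absolute value, so $\mathcal V(e)\le L$. By (7), each round at least halves the expectation of $\mathcal V$, and after $r$ rounds
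$$\mathbb E\,e_\tau(i_*)^2\le L\,2^{-r}.$$
This holds for every $\tau$ and $i_*$.

Now run the rounds simultaneously on recurrences of total length at most $LT$. For an accuracy $\sigma\in(0,1)$, take $r=\lceil\log_2(8NL^2T/\sigma^2)\rceil$. By Markov's inequality and a union bound, all errors are at most $\sigma/2$ with probability at least $1/2$.

It remains to account for precision. Round each $g'_u(i)$ to a multiple of $2^{-p}$, with $p$ large enough to represent $f_0$. Compare this run with the exact run on the same samples. If they differ by at most $\Delta$ before a round, their difference in (5) grows by at most $2\Delta+2^{-p}$ per position, because $P_u$ and $S_u$ are stochastic. After the round it is at most $L(2\Delta+2^{-p})$, and after $r$ rounds it is at most $(3L)^r2^{-p}$. We choose $p=\tilde O(1)$ to make this at most $\sigma/2$.

In the same way, (5) bounds the exact iterates by $(3L)^r$. Thus all numbers in the rounded run are short, and we have:

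**Lemma 2.** *Consider recurrences $f_u=P_uf_{u-1}$ of the form (4), each of length at most $L$ and of total length at most $LT$, with short initial vectors in $[0,1]^N$. In expected time $\tilde O(M)$ we can compute short vectors $g_u$ such that, with probability at least $1/2$, all entries satisfy $|g_u(i)-f_u(i)|\le\sigma$.*

### 4.3 Merging tables

The matrices of a chain are not stochastic. However, a table for one initial vector turns them into stochastic matrices, and Lemma 2 then gives a table for any other initial vector. We use this to join tables of adjacent blocks.

Fix $\zeta\in(0,1)$ and put $H=\lceil\log_2L\rceil$. Let $\rho$ be the largest power of two not exceeding $\zeta/(2L(2H+1))$. To *store* a positive vector means to scale its largest entry to 1 and round its entries up to multiples of $\rho\,2^{-2b-5}$. If $\kappa(x,\mathbf 1)\le2^{2b+3}$, the stored version $\bar x$ satisfies
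$$\kappa(\bar x,x)\le1+\rho/4. \tag{8}$$

At level $h=0,\ldots,H$, the positions are divided into consecutive blocks of length $2^h$, the last possibly shorter. Each position $u$ has a stored vector $a_u$. A block $(s,s']$ is *$h$-good* if
$$\kappa(a_u,W_ua_{u-1})\le(1+\rho)^{2h+1}\qquad(s<u\le s'), \tag{9}$$
where $a_s$ is read as $\mathbf 1$ within this block. The right side is less than 2. By (3), the vectors of a good block therefore have entries in $[2^{-b-1},1]$.

At level 0 we store $W_u\mathbf 1$ for every $u$, using one sweep. All blocks are 0-good by (3) and (8).

Consider two adjacent $h$-good blocks, where $h<H$. Let $x$ be the last vector of the left block. Write $a_s=\mathbf 1,a_{s+1},\ldots,a_{s'}$ for the vectors of the right block, and define
$$P_u(i,j)=\frac{W_u(i,j)a_{u-1}(j)}{(W_ua_{u-1})(i)},\qquad f_s=x,\qquad f_u=P_uf_{u-1}.$$
These matrices have the form (4), with $z_u$ an integer multiple of $d_u\circ a_{u-1}$. They are stochastic, so every $f_u$ has entries in $[2^{-b-1},1]$. By construction,
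$$W_u(a_{u-1}\circ f_{u-1})=(W_ua_{u-1})\circ f_u. \tag{10}$$

Apply Lemma 2 with $\sigma=\rho\,2^{-b-5}$. Put $a'_s=x$, and for $s<u\le s'$ let $a'_u$ be the stored version of $a_u\circ g_u$.

Suppose the accuracy in Lemma 2 is attained. Then $g_u(i)/f_u(i)$ lies within $\rho/16$ of 1. Hence $\kappa(g_u,f_u)\le1+\rho/4$ and $\kappa(a_u\circ g_u,\mathbf 1)\le2^{2b+3}$. With (8), this gives
$$\kappa(a'_u,a_u\circ f_u)\le(1+\rho/4)^2\le1+\rho,$$
which also holds trivially for $u=s$. By (3) and (10),
$$\begin{aligned}\kappa(a'_u,W_ua'_{u-1})&\le(1+\rho)^2\,\kappa\big(a_u\circ f_u,\ (W_ua_{u-1})\circ f_u\big)\\&=(1+\rho)^2\,\kappa(a_u,W_ua_{u-1}).\end{aligned}$$
So the left block followed by the vectors $a'_u$ is $(h+1)$-good. An unpaired block is left unchanged.

All merges of a level, in all chains, use a single call of Lemma 2. We then check that the $g_u$ are positive, and check (9) for level $h+1$ exactly with one more sweep. If a check fails, we discard the attempt and repeat it with fresh samples. At most two attempts are needed in expectation, and an accepted result is always good.

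At level $H$ each chain is one block. From (3) and (9), by induction on $u$,
$$\kappa(a_u,\varphi_u)\le(1+\rho)^{(2H+1)u}\le \exp(\zeta/2)\le1+\zeta.$$
We have proved:

**Lemma 3.** *For $T$ chains over a common matrix $C$ and $\zeta\in(0,1)$, a zero-error algorithm computes short positive vectors $a_u$ with $\kappa(a_u,\varphi_u)\le1+\zeta$ at all positions, in expected time $\tilde O(M)$.*

### 4.4 Sweep EM algorithm

Suppose the parameters are multiples of $2^{-b}$, the transition probabilities are positive, and the data have positive likelihood. Then $D_1\iota$ and all $D_u$ are nonzero. Up to scalar factors, the forward recurrence in (1) is a chain over $2^bA^{\mathsf T}$, with $\iota$ absorbed into $d_1$. The backward recurrence, read from right to left, is a chain over $2^bA$.

Given $\gamma\in(0,1)$, apply Lemma 3 to both with $\zeta=\gamma/(8LT)$, and substitute the results into (2). Both formulas are unchanged by rescaling the vectors. Each posterior probability therefore changes by a factor between $(1+\zeta)^{-2}$ and $(1+\zeta)^2$, and the log-likelihood changes by at most $LT\zeta=\gamma/8$. We evaluate the logarithms with total error at most $\gamma/2$.

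One sweep gives all $Ay_u$. Round each $1/(x_u^{\mathsf T}Ay_u)$ to a short number $c_u$, within a factor $1+\zeta$. The transition counts are then estimated by
$$A(i,j)\sum_{\text{strings}}\ \sum_u c_ux_u(i)\,y_u(j),$$
which is one $(N\times LT)(LT\times N)$ product. The initial and emission counts are sums of the $NLT$ numbers $c_ux_u(i)(Ay_u)(i)$. All terms are nonnegative, and $(1+\zeta)^{\pm3}$ lies in $[1-\gamma,1+\gamma]$. This gives a procedure *get-counts* with the following property.

**Proposition 1.** *Let $\theta$ consist of multiples of $2^{-b}$, with positive transition probabilities and $\lambda(\theta)>-\infty$. Then get-counts returns every expected count with relative error at most $\gamma$, and $\lambda(\theta)$ with absolute error at most $\gamma$. It never errs, and its expected time is $\tilde O(M(N,LT)+N|\Sigma|)$.*

The learning algorithm can maintain these hypotheses itself. Given $\varepsilon\in(0,1)$, put
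$$K=(2L+1)T,\qquad \gamma=\frac{\varepsilon}{16K},\qquad b=\Big\lceil\log_2\frac{\max(N,|\Sigma|)}{\gamma}\Big\rceil.$$
For a distribution $q$ on the value set $V$ of a switch, let $\mathit{round}(q)$ have entries
$$2^{-b}\big(\lfloor(2^b-|V|)q_v\rfloor+1\big),$$
with any remaining mass added to the first entry. The displayed entries sum to at most 1. They are positive multiples of $2^{-b}$ and are at least $(1-\gamma)q_v$.

```
procedure learn-sEM(data, θ0, ε) begin
  θ := round(θ0);  (η, ℓ) := get-counts(θ, γ);
  loop
    θ' := round(η normalized for each switch);
    (η', ℓ') := get-counts(θ', γ);
    if ℓ' − ℓ < ε/2 then return θ;
    (θ, η, ℓ) := (θ', η', ℓ')
  end
end.
```

**Fig. 1.** The sweep EM algorithm.

All iterates are positive, so every switch has a positive total count. By Proposition 1, entrywise,
$$\theta'\ge(1-\gamma)\frac{1-\gamma}{1+\gamma}\,\mathrm{EM}(\theta)\ge(1-3\gamma)\,\mathrm{EM}(\theta).$$
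Both vectors sum to 1 on each switch, so their entries differ by at most $3\gamma$.

The likelihood is a homogeneous polynomial of degree $K$ with nonnegative coefficients. Consequently
$$\lambda(\theta')\ge\lambda(\mathrm{EM}(\theta))+K\ln(1-3\gamma)\ge\lambda(\mathrm{EM}(\theta))-\varepsilon/4. \tag{11}$$
For the same reason, the initial rounding loses at most $\varepsilon/4$.

The computed gain $\ell'-\ell$ is within $2\gamma\le\varepsilon/4$ of the true gain. If the loop continues, $\lambda$ has therefore increased by at least $\varepsilon/4$. If it stops, $\lambda(\theta')-\lambda(\theta)<3\varepsilon/4$, and (11) shows that $\theta$ is $\varepsilon$-stable. Finally, $b$ is logarithmic in $NLT|\Sigma|/\varepsilon$. We arrive at the main result.

**Theorem 1.** *Let an HMM program with $N$ states, $T$ observed strings of length $L$, and $\varepsilon\in(0,1)$ be given. From any $\theta_0$ with positive likelihood, learn-sEM returns an $\varepsilon$-stable parameter vector after at most*
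$$2+4\big(\lambda_{\max}-\lambda(\theta_0)\big)/\varepsilon$$
*iterations. Each update is within $\varepsilon/4$ of the learn-gEM update from the same point in every entry, and its log-likelihood is at most $\varepsilon/4$ lower. Each iteration takes expected time*
$$\big(M(N,LT)+N|\Sigma|\big)\cdot\log^{O(1)}\!\big(2NLT|\Sigma|/\varepsilon\big).$$

The iteration bound is, up to a constant factor, the one that the stopping test gives for *learn-gEM*. The support graphs are never built, so the $O(N^2LT)$ search phase of [14] is also avoided.

## 5 Complexity

### 5.1 The bound for HMMs

Let $\omega$ be the exponent of square matrix multiplication. It is the same over all fields of characteristic zero [7], and algorithms over the rationals apply to short integers with polylogarithmic overhead. We use the following known bounds.

- We have $\omega<2.372$ [1]. A recent preprint gives $\omega\le9/4$ [19].
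- A product with dimensions $N,N,N^{0.32}$ costs $N^{2+o(1)}$ [24].
- For each $c>0$ there is a $k$ such that a product with dimensions $N,N,N^k$ costs $O(N^{k+1+c})$ [17].

Cutting matrices into blocks gives the following times per iteration for $n=LT$ symbols. We omit polylogarithmic factors and the term $N|\Sigma|$.

| Data size | *learn-gEM*, Baum-Welch | *learn-sEM* |
|---|---|---|
| $n\le N^{0.32}$ | $N^2n$ | $N^{2+o(1)}$ |
| $n\le N$ | $N^2n$ | $N^2n^{\omega-2+o(1)}$ |
| $n\ge N$ | $N^2n$ | $N^{\omega-1+o(1)}n$ |
| $n\ge N^k$ | $N^2n$ | $N^{1+c}n$ |

The last bound is within $N^c$ of the number of table atoms.

### 5.2 A converse reduction

Let $X$ and $Y$ be 0/1 matrices of sizes $m\times n$ and $n\times m$. Let $N$ be the least power of two above $2m$, and put $b=\lceil\log_2(2nN)\rceil$. Take uniform initial and transition probabilities. Designate $m$ row states, $m$ column states and one spare state. The single observed string is $p_1q_1\ldots p_nq_n$, with all symbols distinct.

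Row state $i$ emits $p_r$ with probability $2^{-b}X(i,r)$. Column state $j$ emits $q_r$ with probability $2^{-b}Y(r,j)$. Choose the emissions of the spare state so that the probabilities of each observed symbol sum to $2^{-b}N$ over the states. This uses at most $2nN2^{-b}\le1$ of its mass. All remaining emission mass goes to one further symbol.

Given the string, the states at different positions are independent. Row state $i$ has probability $X(i,r)/N$ at $p_r$ and probability zero at $q_r$. Column state $j$ has probability $Y(r,j)/N$ at $q_r$. The expected count of the transition from $i$ to $j$ is thus $(XY)(i,j)/N^2$. The entries of $XY$ are integers at most $n$, so relative error $1/(3n)$ determines them. We therefore have:

**Proposition 2.** *The product of $m\times n$ and $n\times m$ 0/1 matrices reduces, in time $\tilde O(mn+m^2)$, to one instance of the problem in Proposition 1 with $N=O(m)$, $T=1$, $L=2n$, $|\Sigma|=2n+1$, $b=O(\log(2mn))$ and $\gamma=1/(3n)$.*

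In particular, for $L=N$, logarithmic precision and alphabets of size $O(N)$, computing the counts and multiplying square 0/1 matrices over the integers have the same randomized complexity up to polylogarithmic factors.

### 5.3 The bound for PCFGs

Consider a grammar in Chomsky normal form with $N$ nonterminals. Valiant's method [23, 5] already reduces the cost per sentence to $O(N^3L^2+N^2L^{\omega+o(1)})$. For large grammars and corpora, namely $L\le N$ and $LT\ge N^2$, we can go further without sampling. The argument combines two known tools: the schedule of relaxed multiplication [13], and the bound $O(h^{4.09})$ for a matrix product with dimensions $h^2,h,h^2$ in any order [24].

For spans of length at least 2, the inside probabilities satisfy
$$I_X[i,j]=\sum_{Y,Z}\theta_{X\to YZ}\,U_{YZ}[i,j],\qquad U_{YZ}[i,j]=\sum_{i<k<j}I_Y[i,k]\,I_Z[k,j].$$
Partition the pairs of lengths $(k-i,j-k)$ into tiles. For each power of two $h$, take the tiles $[h,2h)\times[ch,(c+1)h)$ with $c\ge1$, and their mirror images with $c\ge2$. These cover exactly once the pairs whose minimum lies in $[h,2h)$.

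A tile reads spans shorter than $(c+1)h$ and contributes only to spans of at least that length. We process the lengths $\ell=2,\ldots,L$ in order. At stage $\ell$, we first execute the tiles with $(c+1)h=\ell$, after which all $U_{YZ}$ of length $\ell$ are complete. We then apply the $N\times N^2$ rule matrix to these spans in all sentences together. In batches of $N^2$ columns, this costs $O(N^{2.09}LT)$ per stage.

To execute a tile in one sentence, divide the split points $k$ into $O(L/h)$ intervals of length $h$. For each interval, $i$ and $j$ take fewer than $2h$ values. Its contribution is a product of a $2Nh\times h$ matrix with an $h\times2Nh$ matrix, where entries outside the tile are set to zero. Since $h\le N$, this costs $O((N/h)^2h^{4.09})$. There are $O(L/h)$ tiles for each $h$, so the cost per sentence is
$$\sum_h O\big((L/h)^2(N/h)^2h^{4.09}\big)=O(N^2L^{2.09}).$$

The likelihood thus has an arithmetic circuit of size $O(N^{2.09}L^2T)$. The expected count of a rule is $\theta_{\rm rule}\,\partial\lambda/\partial\theta_{\rm rule}$. By the Baur-Strassen theorem [4], all first partial derivatives of a circuit can be computed with a constant factor increase in size. We therefore have:

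**Proposition 3.** *For a PCFG program in Chomsky normal form with $L\le N$ and $LT\ge N^2$, the expected counts of all binary rules, and of the lexical rules for observed words, are computed exactly by an arithmetic circuit of size $O(N^{2.09}L^2T)$.*

## 6 Conclusion

The sequential structure of the forward-backward recurrences does not prevent an EM iteration for HMM programs from running in matrix multiplication time. The sweep EM algorithm keeps the stopping guarantee of graphical EM, and identity (7) makes its cost independent of mixing.

The result is asymptotic, and we make no claim about practical speed. It concerns HMM programs with full transition tables, as in [14]. Models whose transition probabilities must remain exactly zero are not covered, nor are arbitrary support graphs. We leave these extensions open.
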